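# One Contractive Continuous-Time ReLU Neuron Is PSPACE-Complete at High Precision

Claude

*Autonomous unpublished manuscript*

## Abstract

Outside Gevrey classes, evaluating a stable linear filter to $n$ bits can be as hard as integration. We determine how much harder evaluation becomes when such filters are coupled through ReLU. For every fixed rational matrix $W$, we classify the network $h'=-h+W\,\mathrm{ReLU}(h)+x(t)$ on $[0,1]$, with one polynomial-time computable input channel per neuron. If the graph of $W$ has a directed cycle, the hardest outputs are PSPACE-complete. Otherwise they are complete for level $L$ of the counting hierarchy, where $L$ counts the neurons on a longest path. In particular, the scalar contractive equation $h'=-h+\frac12\mathrm{ReLU}(h)+x(t)$ can have a PSPACE-complete solution. This strengthens Kawamura's theorem on Lipschitz differential equations to one fixed vector field with additive forcing. For any $\varepsilon>0$, the hard inputs can be smooth with $k$-th derivative at most $\exp(k^{1+\varepsilon})$. We also construct a scalar selective state-space model, with known forcing of this regularity, whose outputs need only a #P oracle but whose exact precision radius is PSPACE-hard. All hardness statements concern polynomially many accuracy bits.

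## 1 Introduction

A model that forgets quickly can be evaluated from a short window of its input. Anonymous (2027) turns this principle into query and bit-complexity bounds for attention and selective state-space models (SSMs). Under Gevrey regularity and stability certificates, their Theorem 4.2 gives polynomial-time evaluation. Without that regularity, their Proposition 3.3 reduces integration to evaluating the filter $h'=-h+x$. We ask how far this lower bound can be raised for models with the same forgetting and sampling rates. We also ask whether the certified context windows can be replaced by exact ones.

Let us start with a calculation. Take two bits $\sigma_1,\sigma_2\in\{\pm1\}$ and a state $|z|\le\frac12$. Add $\sigma_1+\sigma_2$, apply $z\mapsto z+0.01\,\mathrm{ReLU}(z-c)$ with $c\in\{0.9,1.1\}$, and subtract $\sigma_1+\sigma_2$ again. The result is $1.01z+0.01(2-c)$ if both bits equal $1$, and $z$ otherwise. This test detects a conjunction, but it multiplies the stored state by a factor that depends on the bits. Now run one test for each of the four sign patterns. Exactly one fires, so the factor is always $1.01$. After subtracting $0.01$ we obtain $1.01z\pm0.001$, and the four thresholds can make the sign any Boolean function of the bits. The answer sits at a smaller scale, where the procedure can be repeated.

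Integrals of polynomial-time functions can be #P-hard, even for smooth integrands (Friedman, 1984; Ko, 1991). Fono et al. (2026) study this blow-up for forced linear equations with constant coefficients. The closest earlier result is that of Kawamura (2010): a polynomial-time Lipschitz equation $h'=g(t,h)$ can have a PSPACE-complete solution. Kawamura et al. (2014) make $g$ continuously differentiable, and obtain counting-hierarchy hardness at each finite order of smoothness. Their vector fields oscillate in the state at arbitrarily fine scales in order to read its digits. Our scalar field is convex and has two affine pieces. For discrete time, Merrill et al. (2026) prove hardness of specially constructed recurrent networks, whereas we classify every weight matrix in a continuous-time family.

We take from Kawamura the idea of storing successive formula levels at decreasing scales. Computing, using and erasing an intermediate value goes back to Bennett (1973), and our recursion resembles those of Barrington (1989) and Ben-Or & Cleve (1992). The additional difficulty is that an additive input cannot reverse the sign of the nonlinearity. We handle this with the four tests above for cycles, and with modular arithmetic for acyclic networks. We obtain four results:

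1. **Every cycle is PSPACE-complete.** With a common leak rate and one input per neuron, this holds for all signs and magnitudes of the rational weights (Theorem 3.1(i)).
2. **Acyclic depth equals counting depth.** In the same family, a longest path of $L$ neurons gives exactly level $L$ of the counting hierarchy (Theorem 3.1(ii)).
3. **Exact precision locality is hard.** For a scalar linear selective SSM with known smooth forcing, the suffix recovery error is PSPACE-complete at high precision (Theorem 4.1).
4. **Limits of the construction.** Gevrey dependence on the state brings evaluation back to a #P oracle. For one neuron, our derivative exponent $1+\varepsilon$ cannot become $1+o(1)$ unless PSPACE has subexponential-time algorithms (Section 5).

## 2 Networks and the Evaluation Model

We use the maximum norm $|\cdot|$ and its induced matrix norm. Write $[z]_+$ for coordinatewise ReLU and $\mathbf 1$ for the all-ones vector.

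**Definition 2.1 (Network operator).** For $W\in\mathbb Q^{r\times r}$ and continuous $x:[0,T]\to\mathbb R^r$, let $\mathsf N_Wx=h$, where
$$h'=-h+W[h]_++x(t),\qquad h(0)=0. \tag{1}$$
The *graph of $W$* has an edge $j\to i$ when $W_{ij}\ne0$. Loops count as cycles. Unless stated otherwise, $T=1$.

For $W=0$, each coordinate is the filter $\mathsf S_0$ of Anonymous (2027). An acyclic network is a stack of these filters with ReLU mixing and skip connections.

**Point access and hardness.** A point oracle for $f$ returns $f(t)$ within $2^{-n}$, given dyadic $t$ and unary $n$. We call $f$ *polynomial-time* if it has a polynomial-time point oracle and a polynomial modulus of continuity (Ko, 1991). It is *$\mathcal C$-hard* if every language in $\mathcal C$ is decidable in polynomial time from any point oracle for $f$. It is *$\mathcal C$-complete* if it is also polynomial-time relative to an oracle in $\mathcal C$.

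**Counting classes.** Put $\mathsf C_0\mathsf P=\mathsf P$, $\mathsf C_{L+1}\mathsf P=\mathsf{PP}^{\mathsf C_L\mathsf P}$ and $\mathsf{CH}=\bigcup_L\mathsf C_L\mathsf P$. Then $\mathsf P^{\mathsf C_1\mathsf P}=\mathsf P^{\#\mathsf P}$ and $\mathsf{CH}\subseteq\mathsf{PSPACE}$.

**Quantitative smoothness.** Let $\mathcal X_\varepsilon$ consist of the polynomial-time $C^\infty$ inputs with
$$\|x^{(k)}\|_\infty\le\exp(k^{1+\varepsilon})\qquad(k\ge0).$$
For comparison, the Gevrey bound $CR^k(k!)^s$ grows as $\exp(O(k\log k))$.

**Precision locality.** Following Anonymous (2027, Definition 2.1), $E_{\mathsf F}(T,H)$ is the least worst-case error in recovering $(\mathsf Fu)(T)$ from $u|_{[T-H,T]}$, over continuous inputs with $\|u\|_\infty\le1$. The precision radius is $H_{\mathsf F}(T,n)=\inf\{H:E_{\mathsf F}(T,H)\le2^{-n}\}$.

## 3 Exact complexity laws: cycles and depth

Table 1: Complexity of the hardest output on polynomial-time inputs. The first row is classical.

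| Graph of $W$ | Complete for |
|---|---|
| No edges | $\mathsf P^{\#\mathsf P}$ |
| Acyclic, longest path has $L$ vertices | $\mathsf C_L\mathsf P$ |
| Contains a directed cycle | $\mathsf{PSPACE}$ |

**Theorem 3.1 (Classification).** *Fix $W\in\mathbb Q^{r\times r}$ and $\varepsilon>0$.*

*(i) If the graph of $W$ has a directed cycle, then $\mathsf N_Wx$ is PSPACE-complete for some $x\in\mathcal X_\varepsilon$. It is computable in polynomial space for every polynomial-time $x$.*

*(ii) If the graph is acyclic and a longest directed path has $L$ vertices, then $\mathsf N_Wx$ is $\mathsf C_L\mathsf P$-complete for some $x\in\mathcal X_\varepsilon$. It is polynomial-time relative to $\mathsf C_L\mathsf P$ for every polynomial-time $x$.*

A shortest cycle gives an invertible principal submatrix of $W$. We switch its neurons on and off together, so all resulting linear maps are powers of one matrix. They commute, which lets the four tests work as they do for scalars (Appendix B). Along a path, we erase a count by completing it to a multiple of a modulus, which the next neuron ignores (Appendix C).

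**Corollary 3.2 (Integration does not suffice).** *Suppose $W\ne0$ and $\mathsf N_W$ can be computed by one indefinite integration, with pre- and post-processing in the second-order polynomial time of Kawamura & Cook (2012). Then $\mathsf{CH}=\mathsf P^{\#\mathsf P}$. If the graph has a cycle, then $\mathsf{PSPACE}=\mathsf P^{\#\mathsf P}$.*

*Proof.* Every polynomial-time input would have an output computable with a #P oracle. A nonzero $W$ has a cycle or has $L\ge2$, so $\mathsf C_2\mathsf P\subseteq\mathsf P^{\#\mathsf P}$. The higher levels collapse by induction. The last assertion follows from (i). □

These differences cannot be seen from the context and query bounds.

**Proposition 3.3 (Common locality and query laws).** *If $\|W\|\le\frac12$, then $E_{\mathsf N_W}(T,H)\le2e^{-H/2}$. For large $n$, deterministic endpoint evaluation needs $\Theta(2^n)$ queries on $1$-Lipschitz inputs bounded by one over $[0,1]$. On a fixed Gevrey ball with $C=1$, $R\ge1$, rational $s\ge1$ and integer horizon $T\ge1$, it needs $\Theta(n^s\min\{T,n\})$ queries.*

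These are the rates of $\mathsf S_0$, and Appendix D.1 derives them from the arguments for that filter.

## 4 The cost of exact precision locality

For a nonnegative linear kernel, the suffix recovery error is an integral of the kernel (Anonymous, 2027, Eq. (60)). For selective dynamics, that paper supplies upper bounds. We show that an exact formula of comparable complexity would imply $\mathsf{PSPACE}=\mathsf P^{\#\mathsf P}$ once smooth known forcing is allowed. Consider
$$(\mathsf F_bu)(t)=h(t),\qquad h'=-\tfrac12\bigl(1+u(t)^2\bigr)h+b(t),\qquad h(0)=0. \tag{2}$$
Here $u$ is the input and $b$ is a fixed known signal. The model is linear in its state and contracts at rate at least $\frac12$.

**Theorem 4.1 (Exact locality).** *For every $\varepsilon>0$ there is $b\in\mathcal X_\varepsilon$, extended smoothly by zero beyond $t=1$, with the following properties.*

*(i) For every polynomial-time $u$, the output $\mathsf F_bu$ on $[0,1]$ is polynomial-time relative to #P.*

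*(ii) The function $H\mapsto E_{\mathsf F_b}(1,H)$ is PSPACE-complete.*

*(iii) Approximating $H_{\mathsf F_b}(T,n)$ within $2^{-p}$, given dyadic $T\in[1,3]$ and unary $n,p$, is PSPACE-hard.*

The recovery error measures the spread of states that the unseen prefix can produce. To maximize the state, the gate forgets slowly when the state is positive and quickly when it is negative. The largest reachable state therefore solves (1) with $W=\frac12$. The proof is in Appendix D.2.

## 5 Regularity limits of the lower bounds

The classification depends on ReLU being nonsmooth.

**Proposition 5.1 (Gevrey dependence on the state).** *Let $h'=g(t,h)$, $h(0)=0$, on $[0,1]$ in fixed dimension $r$. Let $Q$ be a rational box containing the unit neighborhood of the trajectory. Suppose $g$ is polynomial-time on $[0,1]\times Q$ and satisfies $|\partial_h^\nu g|\le CR^{|\nu|}(|\nu|!)^s$ there for all multi-indices $\nu$, with fixed $C,R,s\ge1$. Then $h$ is polynomial-time relative to #P.*

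This covers (1) with tanh, softplus or SiLU in place of ReLU, for every $W$ and polynomial-time input. The proof uses the linearization of Carleman (1932) and is in Appendix E.1.

The regularity of the input also leaves little room for improvement.

**Proposition 5.2 (Input regularity for one neuron).** *Let $r=1$ and let $x$ be polynomial-time. If $\|x^{(k)}\|_\infty\le C\exp(k^{1+\varepsilon})$ for all $k$, then $\mathsf N_Wx$ can be evaluated to $n$ bits in time $2^{O(n^\varepsilon)}$. If $x$ is Gevrey, polynomial time suffices.*

Consequently, if one PSPACE-hard scalar example satisfied such a bound for every $\varepsilon>0$, with $C$ depending on $\varepsilon$, then $\mathsf{PSPACE}\subseteq\bigcap_{\varepsilon>0}\mathsf{DTIME}(2^{n^\varepsilon})$. The proof is in Appendix E.2.

## 6 Conclusion

For the networks (1), the wiring graph determines the complexity of high-precision evaluation. Contractive networks with the same query laws realize every positive level of the counting hierarchy, as well as PSPACE. The scalar construction also shows that the exact context requirement of a selective SSM can be PSPACE-hard when evaluating the model needs only counting. The reductions use exponentially small signals, so they say nothing about fixed floating-point precision. Networks with unequal leak rates or fewer inputs than neurons are not classified here.

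## References

Anonymous. A second-order complexity analysis of attention and state-space models. Submission to ICLR, 2027.

D. A. Barrington. Bounded-width polynomial-size branching programs recognize exactly those languages in NC¹. *Journal of Computer and System Sciences*, 38, 1989.

M. Ben-Or and R. Cleve. Computing algebraic formulas using a constant number of registers. *SIAM Journal on Computing*, 21, 1992.

C. H. Bennett. Logical reversibility of computation. *IBM Journal of Research and Development*, 17, 1973.

T. Carleman. Application de la théorie des équations intégrales linéaires aux systèmes d'équations différentielles non linéaires. *Acta Mathematica*, 59, 1932.

A. Fono, N. Wedlich, H. Boche, and G. Kutyniok. Complexity theory meets ordinary differential equations. arXiv:2604.09790, 2026.

H. Friedman. The computational complexity of maximization and integration. *Advances in Mathematics*, 53, 1984.

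A. Kawamura. Lipschitz continuous ordinary differential equations are polynomial-space complete. *Computational Complexity*, 19, 2010. arXiv:1004.4622.

A. Kawamura and S. Cook. Complexity theory for operators in analysis. *ACM Transactions on Computation Theory*, 4, 2012.

A. Kawamura, H. Ota, C. Rösnick, and M. Ziegler. Computational complexity of smooth differential equations. *Logical Methods in Computer Science*, 10, 2014. arXiv:1311.5414.

K.-I Ko. On the computational complexity of ordinary differential equations. *Information and Control*, 58, 1983.

K.-I Ko. *Complexity Theory of Real Functions*. Birkhäuser, 1991.

W. Merrill, H. Jiang, Y. Li, A. Lin, and A. Sabharwal. Why are linear RNNs more parallelizable? arXiv:2603.03612, 2026.

K. W. Wagner. The complexity of combinatorial problems with succinct input representation. *Acta Informatica*, 23, 1986.

## A Programs and smooth inputs

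This section reduces the hardness proofs to finite sequences of jumps and free evolution.

### A.1 Normalizations

Positive homogeneity gives $\mathsf N_W(\lambda x)=\lambda\mathsf N_Wx$ for $\lambda>0$. It also shows that $\xi=e^th$ and $y=e^tx$ satisfy
$$\xi'=W[\xi]_++y. \tag{3}$$

For hardness, we may replace $W$ by any principal submatrix $W_S$. Given a trajectory $h_S$ of the smaller network, feed each other neuron a rational constant at most $-\|W\|\,\|h_S\|_\infty$. Those neurons stay nonpositive and do not affect $S$. Scaling the whole input by a small power of two restores membership in $\mathcal X_\varepsilon$.

### A.2 Programs

Let $\Psi_t$ be the flow of $z'=W[z]_+$. For a duration $\tau$, the *step* $(c,v)$ is the map
$$z\longmapsto\Psi_\tau(z-c)+c+v. \tag{4}$$
If $z\le c$ coordinatewise, this is the translation $z\mapsto z+v$. A *program* is a sequence of steps $(c_i,v_i)_{i=1}^N$. Starting from $z_0=0$, it produces states $z_1,\dots,z_N$.

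A family of programs indexed by $m\ge1$ is *explicit* if:

- $N$ and $1/\tau$ can be written in binary in time $\mathrm{poly}(m)$, with $1/\tau$ a power of two and $N\tau\le2^{-m-1}$;
- given $m$ and $i$, the vectors $c_i,v_i$ can be computed within $2^{-p}$ in time $\mathrm{poly}(m+p)$.

**Lemma A.1 (Smooth realization).** *Fix an explicit family, a polynomial $p$, and $\varepsilon>0$. There is $x\in\mathcal X_\varepsilon$ such that any state of the $m$-th program can be computed within $2^{-p(m)}$, in time $\mathrm{poly}(m)$, from one point query to $\mathsf N_Wx$.*

*Proof.* Take $P=P(m)=(m+2)^a$, with the integer $a\ge2$ large enough that $2^P$ bounds $N$, $1/\tau$, $|c_i|$ and $|v_i|$. Fix an integer $\kappa\ge3$ with $1/(\kappa-1)<\varepsilon$. For program $m$, set
$$t_i=2^{-m-1}+i\tau,\qquad\delta=2^{-4P},\qquad A_m=2^{-P^\kappa}.$$

Define the ideal trajectory by $\zeta(t_0)=0$ and $\zeta(t)=\Psi_{t-t_{i-1}}(z_{i-1}-c_i)$ on $(t_{i-1},t_i]$. Then $\zeta(t_i)=z_i-c_i-v_i$. Just after $t_i$, it jumps by $d_i=c_i+v_i-c_{i+1}$, where $c_0=v_0=0$ and $0\le i<N$. We have $\sum_i|d_i|\le3\cdot4^P$.

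Let $\beta$ be the derivative of $e^{-1/u}/(e^{-1/u}+e^{-1/(1-u)})$ on $(0,1)$, extended by zero. This standard Gevrey-2 bump is nonnegative and polynomial-time, has integral one, and satisfies $\|\beta^{(k)}\|_\infty\le C^{k+1}(k!)^2$. On $[2^{-m-1},2^{-m}]$, put
$$y(t)=A_m\sum_{i=0}^{N-1}\frac{d_i}{\delta}\,\beta\Bigl(\frac{t-t_i}{\delta}\Bigr).$$
Set $y=0$ elsewhere and $x=e^{-t}y$.

*Accuracy.* For $m'>m$, we have $P(m')^\kappa-P(m)^\kappa\ge P(m')^{\kappa-1}\ge4P(m')$. Gronwall's inequality in (3) therefore gives
$$\sup_{t\le t_0}\frac{|\xi(t)|}{A_m}\le3e^{\|W\|}\sum_{m'>m}4^{P(m')}\frac{A_{m'}}{A_m}\le3e^{\|W\|}2^{-P}. \tag{5}$$
Let $Y(t)=A_m^{-1}\int_{t_0}^ty$ and $J(t)=\sum_{t_i<t}d_i$. These agree outside the open pulse intervals and differ by at most $|d_i|$ inside pulse $i$. On $[t_0,t_N]$, the function $D=(\xi/A_m-Y)-(\zeta-J)$ satisfies
$$|D(t)|\le\frac{|\xi(t_0)|}{A_m}+\|W\|\int_{t_0}^t\bigl(|D|+|Y-J|\bigr).$$
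Since $\int|Y-J|\le3\cdot4^{-P}$, Gronwall's inequality yields
$$|\xi/A_m-\zeta|\le|Y-J|+C_W2^{-P}, \tag{6}$$
where $C_W$ depends only on $W$. Thus $e^{t_i}h(t_i)/A_m+c_i+v_i$ is within $C_W2^{-P}$ of $z_i$. A large enough $a$ gives the required accuracy.

*Regularity.* On window $m$,
$$|y^{(k)}|\le3\cdot2^{(4k+5)P-P^\kappa}\,\|\beta^{(k)}\|_\infty.$$
For fixed $k$, this tends to zero as $m\to\infty$, so $y$ is smooth at zero. Moreover $(4k+5)P-P^\kappa\le(4k+5)^{\kappa/(\kappa-1)}$, because the left side is nonpositive when $P^{\kappa-1}\ge4k+5$. Leibniz's rule now gives $\|x^{(k)}\|_\infty\le C'\exp(k^{1+\varepsilon})$. Multiplying every $A_m$ by one small power of two removes $C'$.

*Computability.* On window $m$ we have $|x|=O(2^{-m})$. At precision $n$, we may therefore return zero unless $m\le n+O(1)$. In that case we locate the pulse and compute $d_i$ in polynomial time. Finally, $x$ is Lipschitz. □

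## B Networks with a cycle

We prove Theorem 3.1(i). The upper bound is the theorem of Ko (1983): Euler's method solves a polynomial-time Lipschitz equation on $[0,1]$ in polynomial space.

Let $S$ be the vertex set of a shortest directed cycle. Any further edge within $S$ would create a shorter cycle. Hence $W_S$ has exactly one nonzero entry in each row and column. By Appendix A.1, we may assume that $W$ is invertible.

### B.1 Evaluating a formula

Fix a power of two $\omega\ge\max\{1,\|W\|,\|W^{-1}\|\}$. For $m\ge1$, set
$$\tau=2^{-7m-5}/\omega,\qquad G=e^{\tau W},\qquad\eta=\tau/(32\omega).$$
The exponential series and the identity $G-I=\tau W\int_0^1e^{s\tau W}ds$ give
$$\|e^{sW}-I\|\le\tfrac1{16}\quad(|s|\le32^m\tau),\qquad\|(G-I)^{-1}\|\le2\omega/\tau. \tag{7}$$
Define $k_0=0$, $N_0=1$, $k_{j+1}=16k_j+1$ and $N_{j+1}=16N_j+5$. Then $k_j<N_j\le32^j$.

Consider a complete binary formula tree of depth $m$ with arbitrary binary gates. Write $\sigma_g\in\{\pm1\}$ for the value of node $g$.

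**Lemma B.1 (Formula programs).** *For each node $g$ of height $j$ and each $|v|\le2\eta^{j+1}$, there is a program $\Pi(g,v)$ of $N_j$ steps that maps*
$$z\longmapsto G^{k_j}z+\sigma_gv\qquad\text{whenever }|z|\le\eta^j/8. \tag{8}$$
*Its step parameters have norm at most one. The only node values they involve are those of leaves.*

*Proof.* For a leaf, use the translation step $(\mathbf1,\sigma_gv)$.

Let $g$ have height $j+1$, gate $f$, and children $g_1,g_2$ with values $\sigma_1,\sigma_2$. Put $a=\eta^{j+1}$ and $\Lambda=G^{k_j}$, so that $|z|\le a/8$ and $|v|\le2\eta a$.

For $e\in\{\pm1\}^2$ and a vector $p$ with $|p-a\mathbf1|\le a/4$, define the test $T(e,p)$ by running, in order:

1. $\Pi(g_1,\;e_1a\Lambda^{-1}\mathbf1)$;
2. $\Pi(g_2,\;e_2a\mathbf1)$;
3. the step $(2a\mathbf1-p,\;0)$;
4. $\Pi(g_1,\;-e_1a\Lambda\mathbf1)$;
5. $\Pi(g_2,\;-e_2a\Lambda^2\mathbf1)$.

The vectors passed to the children have norm at most $2a$, by (7). We first compute the effect of a test, and verify the bounds on the states below.

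From state $u$, parts 1 and 2 produce $\Lambda^2u+a(e_1\sigma_1+e_2\sigma_2)\mathbf1$. Suppose $|\Lambda^2u|\le a/4$.

- If $e\ne(\sigma_1,\sigma_2)$, every coordinate of the argument of $\Psi_\tau$ in part 3 is at most $a/4+5a/4-2a<0$. The step does nothing.
- If $e=(\sigma_1,\sigma_2)$, that argument is $\Lambda^2u+p$, whose coordinates lie in $[a/2,3a/2]$. By (7), they stay positive under $e^{sW}$ for $0\le s\le\tau$. Hence $\Psi_\tau$ acts as $G$, and the new state is $G\Lambda^2u+(G-I)p+2a\mathbf1$.

Parts 4 and 5 cancel the two added bits exactly. Thus
$$T(e,p)(u)=\begin{cases}G\Lambda^4u+\Lambda^2(G-I)p,&e=(\sigma_1,\sigma_2),\\ \Lambda^4u,&\text{otherwise.}\end{cases} \tag{9}$$

List the sign patterns as $e^{(1)},\dots,e^{(4)}$, and run $T(e^{(\nu)},p_\nu)$ for $\nu=1,\dots,4$, where
$$p_\nu=\Lambda^{4\nu-18}\Bigl(a\mathbf1+f(e^{(\nu)})(G-I)^{-1}v\Bigr).$$
By (7), $|(G-I)^{-1}v|\le a/8$, so $|p_\nu-a\mathbf1|\le a/8+9a/128<a/4$.

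Exactly one index $\nu$ matches. All matrices in (9) commute, so the state after the four tests is
$$G\Lambda^{16}z+\Lambda^{18-4\nu}(G-I)p_\nu=G^{k_{j+1}}z+a(G-I)\mathbf1+\sigma_gv.$$
The translation step $(\mathbf1,-a(G-I)\mathbf1)$ completes (8), using $16N_j+5$ steps in total.

It remains to check the state bounds, in order of execution. Between any two parts, the state consists of at most two added bit vectors and a remainder. The remainder is $G^kz$ or $G^kz+G^{k'}(G-I)p_\nu$, with $0\le k,k'\le k_{j+1}$. By (7), its norm is at most
$$\frac{17}{16}\Bigl(\frac18+\frac1{16}\cdot\frac54\Bigr)a<\frac a4.$$
This gives the bound assumed in part 3. The whole state has norm at most $3a\le\eta^j/8$, so the induction hypothesis applies at every child call. □

### B.2 The reduction

Truth of prenex quantified Boolean formulas is PSPACE-complete. After padding with dummy quantifiers, an instance of length $m$ gives a tree of depth $m$. Its gate types and leaf values are computable in polynomial time. Treat malformed strings as false.

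Put $v=\eta^{m+1}\mathbf1$. For each of the $2^m$ instances in turn, with root $g$, run
$$\Pi(g,v)\quad\text{and then}\quad\Pi(g,-G^{k_m}v). \tag{10}$$
By Lemma B.1, the state moves from $0$ to $\sigma_gv$ and back to $0$. There are at most $2^{6m+1}$ steps, so $N\tau\le2^{-m-4}$.

To find step $i$, descend the recursion using the known lengths $N_j$. The vector passed to a child does not depend on the vector passed to its parent. Each step parameter is therefore an expression of bounded size in powers of $\eta$, matrices $G^k$ with $|k|\le32^m$, $(G-I)^{\pm1}$, and at most one leaf value. It can be computed within $2^{-p}$ in time $\mathrm{poly}(m+p)$.

The family is thus explicit. Since $\log(1/\eta^{m+1})=O(m^2)$, Lemma A.1 recovers each $\sigma_g$ in polynomial time. □

## C Acyclic networks

We prove Theorem 3.1(ii).

### C.1 Upper bound

Give a neuron level $\ell$ if a longest path ending there has $\ell$ vertices. We have
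$$h_i(t)=\int_0^te^{-(t-u)}\Bigl(x_i(u)+\sum_jW_{ij}[h_j(u)]_+\Bigr)du.$$
By induction, the integrand at level $\ell$ is polynomial-time relative to $\mathsf C_{\ell-1}\mathsf P$. Its modulus is polynomial, so a Riemann sum with $2^{\mathrm{poly}(n)}$ rounded terms gives $n$ bits. After scaling, this sum is a difference of two $\#\mathsf P^{\mathsf C_{\ell-1}\mathsf P}$ functions. Binary search computes it with a $\mathsf C_\ell\mathsf P$ oracle.

### B.2-free complete problem and integer dynamics (C.2)

Given a Boolean formula $\phi_0(X_1,\dots,X_L)$ in $L$ blocks of variables, and integers $\theta_j$ in binary, define
$$\phi_j(X_{j+1},\dots,X_L)=\mathbb 1\Bigl[\sum_{X_j}\phi_{j-1}(X_j,\dots,X_L)\ge\theta_j\Bigr].$$
Deciding $\phi_L$ is $\mathsf C_L\mathsf P$-complete (Wagner, 1986, Theorem 7; see Kawamura et al., 2014, Lemma 3). For instances of length $m$, pad each block to $m$ variables and rescale its threshold. Replace malformed strings by a false instance.

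Restrict the network to a longest path $1\to\dots\to L$. Then $W$ is strictly lower triangular. Choose a positive integer $D$ such that $A=DW$ is integral. Put $\alpha_1=1$ and $\alpha_j=A_{j,j-1}\ne0$ for $j\ge2$, and set
$$M=1+2^m|\alpha_1\cdots\alpha_L|,\qquad Z=D/\tau.$$
Every $\alpha_j$ is invertible modulo $M$, and $M>2^m$. We choose $\tau$ last.

We first describe an integer machine. It has counters $q_0,\dots,q_{L-1}$, initially zero, and registers
$$R_1=q_0,\qquad R_j=\sum_{1\le i<j}A_{ji}Z^{j-i-1}q_i\quad(j\ge2). \tag{11}$$
A *load* adds $0$ or $\pm1$ to $q_0$. *Firing* neuron $j<L$ at an integer threshold $k$ adds $[R_j-k]_+$ to $q_j$, and leaves $R_j$ unchanged. If $q_0,\dots,q_{j-2}\equiv0\pmod M$, then $R_j\equiv\alpha_jq_{j-1}\pmod M$.

**Applying a function.** Suppose $R_j$ lies in a known finite set $K_j\subset\mathbb Z$, and let $f:\mathbb Z_M\to\mathbb Z_M$. For integers $R$ and $k$,
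$$[R-k+1]_+-2[R-k]_++[R-k-1]_+=\mathbb 1[R=k].$$
For each $k\in K_j$, fire neuron $j$ at thresholds $k-1$, $k$, $k+1$, respectively $f(k)$, $-2f(k)$, $f(k)$ times. Reduce these multiplicities modulo $M$ to $\{0,\dots,M-1\}$, and pad with idle operations to exactly $3M$ operations per $k$. This adds $f(R_j)$ to $q_j$ modulo $M$. Call the procedure $\mathrm{Apply}(j,f)$.

**Evaluating the formula.** For $s=\pm1$ and $0\le j<L$, we define $\mathrm{Add}(j,X,s)$. Provided $q_0,\dots,q_{j-1}\equiv0$, it adds $s\phi_j(X)$ to $q_j$ and preserves the other counters, all modulo $M$. For $j=0$, it is one load. For $j\ge1$:

1. Run $\mathrm{Add}(j-1,(X_j,X),+1)$ for every $X_j$.
2. Run $\mathrm{Apply}(j,f)$ with $f(k)=s\cdot\mathbb 1[(\alpha_j^{-1}k\bmod M)\ge\theta_j]$.
3. Run $\mathrm{Add}(j-1,(X_j,X),-1)$ for every $X_j$.

After part 1, $\alpha_j^{-1}R_j\bmod M$ equals the required count, because that count is at most $2^m<M$. Correctness follows by induction.

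For each instance of length $m$, run $\mathrm{Add}(L-1,X_L,+1)$ for every $X_L$. At this point $R_L\bmod M$ determines $\phi_L$. Repeat with sign $-1$, and pass to the next instance. The total number of loads and Apply calls is at most $\nu=2^{(m+1)(L+1)}$.

### C.3 Candidate sets and implementation

Skip connections can make the registers grow with $Z$. We need candidate sets whose sizes do not. Put
$$B_1=\nu,\qquad B_{j+1}=3M\nu\|A\|(2B_j+1)^{j+1},\qquad K_j=\Bigl\{\sum_{i=0}^{j-1}n_iZ^i:n_i\in\mathbb Z,\ |n_i|\le B_j\Bigr\}.$$

We claim that $R_j\in K_j$ at all times. This is clear for $j=1$. Suppose it holds up to $j$, and let $1\le i\le j$. Each firing of neuron $i$ adds to $q_i$ a polynomial in $Z$ of degree below $i$, with integer coefficients bounded by $2B_i+1$. There are at most $3M\nu(2B_i+1)^i$ such firings. Substituting into (11) gives $R_{j+1}\in K_{j+1}$.

Since $W$ is fixed, $B_L=2^{O(m)}$. The number of operations satisfies $N\le3M\nu(2B_L+1)^L$, a bound independent of $\tau$. Choose a power of two $1/\tau=2^{O(m)}$ with $N\tau\le2^{-m-1}$ and $Z>2B_L$. Distinct coefficient tuples then give distinct elements of $K_j$, so we can enumerate $K_j$ without repetition.

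Represent the registers by $z_j=Z^{1-j}R_j$, so that $|z_j|\le2B_L$. Loads and idle operations are translation steps with $c=2B_L\mathbf1$. To fire neuron $i$ at $k$, take $v=0$, $c_i=kZ^{1-i}$, and all other coordinates of $c$ equal to $2B_L$.

To verify this step, let each $z_j$ move at the constant velocity $W_{ji}[z_i-c_i]_+$. Coordinate $i$ stays fixed because $W_{ii}=0$. Since $\tau W_{ji}=A_{ji}/Z$, the endpoint is the one prescribed by (11). Every other coordinate is at most $2B_L$ at both ends, hence throughout, so its neuron stays inactive. This motion therefore solves the equation defining (4).

All subprograms of a given type and level have the same length, so the family is explicit. Lemma A.1 with accuracy $Z^{1-L}/4$ recovers the integer $R_L$, and hence $\phi_L$. □

## D Precision locality

### D.1 Proof of Proposition 3.3

For $\|W\|\le\frac12$, variation of constants and Gronwall's inequality give
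$$|h(t)-\tilde h(t)|\le e^{-(t-a)/2}|h(a)-\tilde h(a)|+2\sup_{[a,t]}|x-\tilde x|$$
for any two trajectories. Thus $|h|\le2$ on unit-bounded inputs, and resetting the state at $T-H$ costs at most $2e^{-H/2}$.

It therefore suffices to approximate $x$ uniformly to $O(2^{-n})$ on a window of length $\min\{T,O(n)\}$. A uniform grid handles Lipschitz inputs. For Gevrey inputs, Anonymous (2027, Lemma B.1) uses $O(n^s)$ samples per unit length.

For the lower bounds, Appendices B.2.2 and B.2.4 of that paper prove the following. Given fewer query points than a suitable constant times the stated rate, there is an admissible $f\ge0$ that vanishes at all of them and has $(\mathsf S_0f)(T)>2^{1-n}$. Apply this to the queries made on the zero input. On nonpositive inputs every neuron stays nonpositive, so $\mathsf N_W$ acts as $\mathsf S_0$. The inputs $0$ and $-f\mathbf1$ then give the same answers, while their outputs differ by more than $2^{1-n}$. □

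### D.2 Proof of Theorem 4.1

Part (i) is a case of Proposition 5.1.

**An exact formula.** The decay rate in (2) ranges over $[\frac12,1]$. Scalar comparison gives $h^-\le h\le h^+$, where
$$(h^\pm)'=-\tfrac34h^\pm\pm\tfrac14|h^\pm|+b,\qquad h^\pm(0)=0.$$
In particular, $h^+=\mathsf N_{1/2}b$. Each envelope is attained by a measurable input with values in $\{0,1\}$. Continuous inputs with any prescribed value at $T-H$ approximate it in $L^1$, and the solution depends continuously on the rate in $L^1$.

Put $w=h^+-h^-$. For a given suffix, the possible outputs therefore have diameter
$$w(T-H)\exp\Bigl(-\int_{T-H}^T\tfrac12(1+u^2)\Bigr).$$
The best estimate is the midpoint of their range, and the worst suffix is $u=0$. Hence
$$E_{\mathsf F_b}(T,H)=\tfrac12e^{-H/2}\,w(T-H). \tag{12}$$
Ko's theorem gives the polynomial-space upper bound. Also $w'=-\frac34w+\frac14(|h^+|+|h^-|)$, so
$$-\tfrac12w\le w'\le\tfrac12|h^+|. \tag{13}$$

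**Recovering $h^+$ from the width.** Use Appendix B with $W=\frac12$. Between the two programs in (10), insert the *probe step* $(-1,\,1-G)$. It maps $\sigma_gv$ to $G\sigma_gv$. Replace the second program by $\Pi(g,-G^{k_m+1}v)$, so that the state again returns to zero. The family remains explicit. Let $b$ be the input from Lemma A.1, with the error $C_W2^{-P}$ in (6) and the bound in (5) both below $\eta^{m+1}/4$.

Fix $m\ge3$; shorter instances can be tabulated. Program states are bounded by $\frac18$ and step parameters by one, so $|\zeta|\le2$ and $|d_i|\le3$. By (5) and (6), $|h^+|\le6A_m$ up to the end of program $m$. These times are at most $\frac18$, so (13) gives $w\le\frac38A_m$.

On the second half of a probe step, $b=0$ and $\zeta\ge\frac78$. Thus $h^+\ge\frac34e^{-1/8}A_m>\frac12A_m$, and so $h^->0$. There $h^+$ decays at rate $\frac12$ and $h^-$ at rate $1$. If the probe ends at $t_i$, then
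$$w(t_i)-e^{-\tau/2}\,w(t_i-\tau/2)=(1-e^{-\tau/4})\,h^+(t_i).$$
Two values of $E_{\mathsf F_b}(1,\cdot)$ therefore determine $h^+(t_i)$, losing $O(m)$ bits. Lemma A.1 then recovers $\sigma_g$. This proves (ii).

**The radius.** The function $V(t)=e^{t/2}w(t)$ is Lipschitz on $[0,3]$, and it is nondecreasing by (13). Equation (12) gives
$$T-H_{\mathsf F_b}(T,n)=\max\{t\le T:V(t)\le\lambda\},\qquad\lambda=2^{1-n}e^{T/2}.$$
Any level $\lambda\in[2^{-p},1]$ can be approximated within $2^{-p}$ using $n=O(p)$ and a dyadic $T\in[1,3]$.

Fix $t_*\le\frac12$, where $0\le V(t_*)\le1$. Compare $t_*$ with a $2^{-p}$-approximation of the displayed maximum. If the approximation is at least $t_*$, then $V(t_*)\le\lambda+O(2^{-p})$. Otherwise $V(t_*)\ge\lambda-O(2^{-p})$. Bisection on $\lambda$ thus computes $w(t_*)$ within $O(2^{-p})$, and (iii) follows from the reduction above. □

## E Regularity limits

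### E.1 Proof of Proposition 5.1

Let $q$ be a sufficiently large multiple of $n+1$. Choose powers of two $\rho$ and $\Delta$, within constant factors of the bounds
$$\rho\le\frac1{2rRq^{s-1}},\qquad\Delta\le\frac{\rho}{2Cq}.$$
Consider one time interval of length $\Delta$. Start a solution $\tilde h$ at a dyadic point $h_0$ within $\frac12$ of the true trajectory, and put $z=(\tilde h-h_0)/\rho$. Then $|z|\le C\Delta/\rho\le\frac12$.

Expand $g(t,h_0+\rho z)/\rho$ in $z$. For $k\le q$, the degree-$k$ coefficients of each component have absolute sum at most
$$C\rho^{k-1}(rR)^k(k!)^{s-1}\le C2^{-k}/\rho.$$
The remainder after degree $q-1$ is likewise at most $C2^{-q}/\rho$.

Let $Y$ list the monomials in $z$ of degree at most $q$. There are polynomially many, because $r$ is fixed. Differentiate them, and collect the Taylor remainder and all monomials of higher degree in an error term $e$. This gives
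$$Y'=B(t)Y+e(t),\qquad\|B\|\le1/\Delta,\qquad|e|\le2^{1-q}/\Delta.$$
Dropping $e$ changes the endpoint by $O(2^{-q})$. Finite differences of $g$, with spacing $2^{-\mathrm{poly}(q)}$, approximate $B$ in polynomial time and give it a polynomial modulus.

We may therefore solve $Y'=BY$ within $O(2^{-q})$ by an Euler product $\prod_i(I+\delta B_i)$, with $\delta=2^{-\mathrm{poly}(q)}$ and dyadic matrices $\|B_i\|\le2/\Delta$. The terms of its expansion containing $k$ matrices have total norm at most $2^k/k!$, so those with $k\le q$ suffice. Each entry of the truncated expansion is a sum of polynomial-time dyadic numbers, indexed by strings of polynomial length. Two #P queries compute it.

Repeat this on the $1/\Delta=\mathrm{poly}(n)$ intervals, rounding each endpoint to obtain the next $h_0$. Gronwall's inequality bounds the total error by $O(2^{-q}/\Delta)\le2^{-n-1}$. □

### E.2 Proof of Proposition 5.2

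Use the form (3), and let $q=n+O(1)$. We have $\|y^{(q)}\|_\infty\le\Gamma^q$, where $\Gamma=2^{O(n^\varepsilon)}$ in the first case and $\Gamma=\mathrm{poly}(n)$ in the Gevrey case. Interpolate $y$ at $q$ equally spaced nodes on each of $O(\Gamma)$ cells of length at most $1/(2\Gamma)$. Values with $O(q)$ bits give uniform error $O(2^{-q})$, since the Lebesgue constant is $2^{O(q)}$. By Gronwall's inequality, we may replace $y$ by this rational piecewise polynomial.

Put $\delta=2^{-q}/(q\Gamma)$. Enclose the real roots of each nonzero piece in intervals of length at most $\delta$, using polynomial-time root isolation. Skipping such an interval costs $O(\delta)$. There remain $O(q\Gamma)$ intervals on which $y$ has one sign.

Suppose $y\ge0$ on such an interval. If the initial state is nonnegative, the equation is $\xi'=W\xi+y$ throughout. Otherwise follow the nondecreasing solution of $\xi'=y$. Approximate evaluation and bisection either certify that it stays below $\delta$, or find a time at which its absolute value is at most $\delta$. Up to that time it solves (3) with residual $O(\delta)$. In the second case, reset the state to zero and continue with $\xi'=W\xi+y$.

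The case $y\le0$ is analogous, using monotonicity of $e^{-Wt}\xi$ for the equation $\xi'=W\xi+y$. Taylor series solve both linear equations in polynomial time. The total error is $O(q\Gamma\delta)=O(2^{-q})$, and the running time is $\mathrm{poly}(n,\Gamma)$. □
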